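# Polynomial maps with the decomposition property and their FFT

Claude

*Autonomous unpublished manuscript*

### A classification for $n^d$ sample points and linear degree growth

**Abstract.** Cooley–Tukey type algorithms in algebraic signal processing rest on polynomial maps $P_n$ of $\mathbb C^d$ with $P_{mn}=P_m\circ P_n$. In every dimension we determine all such families for which a general fibre of $P_n$ has $n^d$ points and $\deg P_n=O(n)$. The maps are not assumed to be finite or to extend to a compactification. Up to a polynomial change of variables and an explicit twist of finite order, they are multivariate Chebyshev maps with monomial parameters, indexed by Cartan matrices with additional non-positive columns. Consequently the Fourier transform on a general fibre costs $O(n^d\log n)$ operations in a suitable basis. The proof also shows that two commuting polynomial maps with superlinear growth at infinity and coprime topological degrees lift to a torus bundle over an abelian variety.

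## 1 Introduction

The fast Fourier transform (FFT) of Cooley and Tukey [4] can be derived from the identity $x^{mn}=(x^m)^n$. Algebraic signal processing theory [23] turns this observation into a method. A Fourier transform evaluates polynomials on a fibre of a polynomial map, and if the map is a composition, the evaluation splits into stages. A recursion for all sizes thus calls for a family with the decomposition property $P_{mn}=P_m\circ P_n$.

In one variable these families are known. By a theorem of Block and Thielman [1], which complements Ritt's work on commuting pairs [25], a family with $\deg P_n=n$ is affinely conjugate to the monomials or to the Chebyshev polynomials. These give the discrete Fourier and cosine transforms.

In several variables Veselov [28] and Hoffman and Withers [13] attached a family to each root system. Püschel and Rötteler [24] used the type $A_2$ for a hexagonal FFT, and Seifert [26] gave a general scheme for weight lattices. Referring to [29], Seifert records as open whether there are examples besides monomials and Chebyshev polynomials. Mixed examples do exist, since the parameter of a Dickson polynomial [17] can be treated as a further variable. The problem is to find the complete list, and with it the reach of this approach to fast algorithms.

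The closest earlier results come from complex dynamics. Dinh [8] classified commuting polynomial maps of $\mathbb C^2$ which extend to $\mathbb P^2$ and have multiplicatively independent degrees. For such pairs on $\mathbb P^d$, Dinh and Sibony [10] found an invariant orbifold and a transcendental uniformization, with an explicit list for $d=2$; see also [16]. Ji, Song and Xie [15] extended this rigidity theorem to polarized endomorphisms of normal projective varieties. Moraga, Yáñez and Yeong [19] related polarized endomorphisms of log Calabi–Yau pairs to toric fibrations over abelian varieties. These results start from a compactification on which the maps are polarized morphisms. Already the Chebyshev maps of type $G_2$ do not extend to $\mathbb P^2$, and the construction of suitable compactifications from degree growth by Favre and Jonsson [11] is specific to the plane. Commuting skew products of the plane were classified by Nie and Zhao [21]. We know of no earlier classification of the families for $d\ge3$, even for maps which extend to $\mathbb P^d$.

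Our approach needs no invariant compactification. It produces an orbifold from the ramification of the maps, shows that its fundamental group has polynomial growth, and recovers the geometry from this group.

The contributions are arranged as follows. Sect. 2 states the classification of all families with $n^d$ sample points and degree $O(n)$ (Theorem 1). Sects. 3 and 4 construct the orbifold and study its group. Sect. 5 gives a structure theorem for commuting pairs with superlinear growth and coprime topological degrees (Theorem 2). In Sect. 6 the classification is proved, and for $\deg P_n=n$ the change of variables is shown to be affine-linear. Finally, Sect. 7 derives an FFT for every family in the list.

## 2 Decomposition families and Dickson–Chebyshev maps

We write $\Pi=\mathbb C[x_1,\dots,x_d]$ and $\mathbb N=\{0,1,\dots\}$. For a dominant polynomial map $f\colon\mathbb C^d\to\mathbb C^d$, let $f^k$ be its $k$-th iterate and $\deg f$ the largest degree of a component. Its *size*, or topological degree, is $\delta(f)=[\mathbb C(x):\mathbb C(f)]$. For general $\xi$ the fibre $f^{-1}(\xi)$ has $\delta(f)$ points. The signal model of this fibre is the regular module $\Pi/\langle f-\xi\rangle$, and its Fourier transform is evaluation on the fibre.

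**Definition 1.** A *decomposition family* is a sequence $(P_n)_{n\ge1}$ of dominant polynomial maps of $\mathbb C^d$ such that

- i.) $P_{mn}=P_m\circ P_n$ for all $m,n$,
- ii.) $\delta(P_n)=n^d$,
- iii.) $\deg P_n\le Cn$ for a constant $C$.

These conditions are invariant under conjugation by polynomial automorphisms. Conditions ii.) and iii.) hold if the leading monomials of $P_n$ are $x_1^n,\dots,x_d^n$ for some positively weighted degree order, which is the Gröbner basis situation of [26].

Neither of the two can be omitted. Let $h$ be any quadratic polynomial. Prescribing $P_2=(x_1^2,h(x_2))$ and $P_p=(x_1^{p^2},x_2)$ for odd primes $p$ gives a family with i.) and ii.). Taking $P_p=(x_1^p,x_2)$ instead gives one with i.) and iii.).

We now describe the examples.

**Definition 2.** A *framed Cartan matrix* is an integer $r\times d$ matrix $(a_{ij})$, with $0\le r\le d$, whose first $r$ columns form the Cartan matrix of a semi-simple Lie algebra and whose other entries are non-positive.

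Denote the rows by $\alpha_1,\dots,\alpha_r\in\mathbb Z^d$ and the standard basis of $\mathbb Z^d$ by $\omega_1,\dots,\omega_d$. The reflections $s_i(\lambda)=\lambda-\lambda_i\alpha_i$ generate a finite Weyl group $W$. A weight $\lambda$ is dominant if $\lambda_1,\dots,\lambda_r\ge0$, and $\mu\preceq\lambda$ means $\lambda-\mu\in\sum_i\mathbb N\alpha_i$. On the torus $(\mathbb C^*)^d$ consider the orbit sums
$$m_\lambda(t)=\sum_{\mu\in W\lambda}t^\mu .$$
For dominant $\lambda,\mu$ one has the usual relation
$$m_\lambda m_\mu=m_{\lambda+\mu}+\text{orbit sums of dominant weights}\prec\lambda+\mu. \tag{1}$$
Subtracting an $\alpha_i$ does not decrease the last $d-r$ coordinates. Hence the finitely many dominant weights below an element of $\mathbb N^d$ lie in $\mathbb N^d$. By (1) and induction, the $m_\lambda$ with $\lambda\in\mathbb N^d$ form a basis of a polynomial algebra with free generators $x_j=m_{\omega_j}$. Define $T_\lambda\in\Pi$ by $m_\lambda=T_\lambda(x)$. The *Dickson–Chebyshev maps* are
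$$Q_n=(T_{n\omega_1},\dots,T_{n\omega_d}).$$
For $r=0$ these are the monomials, and for $r=d$ they are the multivariate Chebyshev maps up to scaling. The construction itself is not new. Such algebras are familiar as class functions on reductive monoids, cf. [30].

**Definition 3.** A *twist* is a multiplicative map $u$ from the positive integers to a finite subgroup of $GL_d(\mathbb Q)$ such that each $u(n)$ normalizes $W$ and maps $\mathbb R_{\ge0}^d$ onto itself, and each $L_n=n\,u(n)$ is an integer matrix. We put
$$Q_n^u=(T_{L_n\omega_1},\dots,T_{L_n\omega_d}).$$

The $u(n)$ are monomial matrices. A positive diagonal matrix of finite order is the identity, so the group they generate embeds in the symmetric group $S_d$. In particular $Q_n^u=Q_n$ whenever $n$ is a $d!$-th power.

**Proposition 1.** *The maps $Q_n^u$ form a decomposition family.*

*Proof.* The substitution $t^\mu\mapsto t^{L_n\mu}$ sends $m_\lambda$ to $m_{L_n\lambda}$. On $\Pi$ it is therefore composition with $Q_n^u$, which gives i.).

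The set $W\mathbb N^d$ is a monoid, since it consists of the weights whose whole orbit has non-negative last $d-r$ coordinates. The invariants of its monoid algebra are $\Pi$, so $\mathbb C(x)=\mathbb C(t)^W$. Thus $\delta(Q_n^u)=|\det L_n|=n^d$.

The inverse of a Cartan matrix has non-negative entries, so there is a linear form $\eta$ with all $\eta(\omega_j)\ge1$ and all $\eta(\alpha_i)\ge0$. Only monomials $x^\mu$ with $\mu\preceq\lambda$ occur in $T_\lambda$. Hence $\deg T_\lambda\le\eta(\lambda)$, which gives iii.). ∎

The main result is that there are no others.

**Theorem 1 (Classification of decomposition families).** *For every decomposition family $(P_n)$ on $\mathbb C^d$ there are a framed Cartan matrix, a twist $u$ and a polynomial automorphism $\Phi$ of $\mathbb C^d$ such that*
$$\Phi\circ P_n\circ\Phi^{-1}=Q_n^u\qquad\text{for all }n\ge1.$$
*The framed Cartan matrix is unique up to renumbering.*

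The proof occupies Sects. 3–6.

## 3 Growth at infinity and a common orbifold

A polynomial map $f$ is called *superlinear* with exponent $\ell>1$ if $|f(x)|\ge|x|^\ell$ for all large $|x|$. It is called *expanding* if some iterate is superlinear. An expanding map is proper, hence finite. The degree of a cycle in $\mathbb C^d$ is that of its closure in $\mathbb P^d$.

**Lemma 1.** *Let $f$ be superlinear with exponent $\ell$ and size $\delta$. For an effective divisor $D$ and a subvariety $Z$ of pure dimension $m$ one has*
$$\deg f_*D\le\tfrac{\delta}{\ell}\deg D,\qquad \deg f^*D\ge\ell\deg D,\qquad \deg f_*Z\ge\ell^m\deg Z .$$

*Proof.* If $D$ is the divisor of $p$, then $f_*D$ is the divisor of the polynomial $\prod_{f(y)=x}p(y)$. This is $O(|x|^{\delta\deg p/\ell})$, which gives the first inequality. The second follows from $f_*f^*D=\delta D$.

For the third, take a smooth projective model of $Z$ on which $x$ and $f(x)$ are morphisms to $\mathbb P^d$. The two pull-backs $H_1,H_2$ of the hyperplane at infinity are nef, and $H_2-\ell H_1$ is effective. Hence $H_2^m\ge\ell H_1H_2^{m-1}\ge\dots\ge\ell^mH_1^m$. ∎

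Definition 1 only bounds the growth of the maps from above. A dimension count turns this into a bound from below.

**Proposition 2.** *Let $n>1$. If $\delta(f)=n^d$ and $\deg f^k\le Cn^k$ for all $k$, then $f$ is expanding.*

*Proof.* For $p\in\Pi$ put $\|p\|=\limsup_k n^{-k}\deg(p\circ f^k)$, with $\|0\|=0$. Then $\|p+q\|\le\max(\|p\|,\|q\|)$, $\|pq\|\le\|p\|+\|q\|$ and $\|p\circ f\|=n\|p\|$. Moreover
$$C^{1-d}\deg p\le\|p\|\le C\deg p. \tag{2}$$
For the lower bound, complete a non-constant $p$ by $d-1$ general linear forms to a map of size $\deg p$, and compose with $f^k$. Bézout's inequality gives $n^{kd}\deg p\le(Cn^k)^{d-1}\deg(p\circ f^k)$.

Let $\Pi_s=\{p:\|p\|\le s\}$. Choose a basis $b_1,\dots,b_{n^d}\in\Pi$ of $\mathbb C(x)$ over $\mathbb C(f)$ and a number $c>0$ with all $\|b_i\|\le c$. Put $s_0=0$ and $s_{j+1}=ns_j+c$. Then
$$\Theta_j=\bigoplus_i b_i\,f^*\Pi_{s_j}\subseteq\Pi_{s_{j+1}} .$$
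Thus $n^{-dj}\dim\Pi_{s_j}$ is non-decreasing. It is bounded by (2), so it converges, and
$$\dim\Pi_{s_{j+1}}-\dim\Theta_j=o(n^{dj}). \tag{3}$$

Let $v$ be a divisorial valuation of $\mathbb C(x)$, that is, a positive multiple of the order along a prime divisor of some smooth projective model. Intersecting with an ample class on that model gives a constant $c_v$ with $v(q)\le c_v\deg q$ for all non-zero $q\in\Pi$. Let $\tau(v)$ be the least $\tau\ge0$ with $-v(p)\le\tau\|p\|$ for all $p\neq0$. The valuation $f_*v\colon p\mapsto v(p\circ f)$ is again divisorial. We claim that
$$\tau(f_*v)\ge n\,\tau(v). \tag{4}$$

Put $\tau'=\tau(f_*v)/n$ and $s=s_{j+1}$. On $\Theta_j$ one has $-v\le\tau's+O(1)$. If (4) fails, there is a non-constant $p$ with $-v(p)=\tau''\|p\|$ and $\tau''>\tau'$. Consider the products $p^mq$ with $m=\lfloor(1-\varepsilon)s/\|p\|\rfloor$ and $\deg q\le\varepsilon s/C$. They form a subspace of $\Pi_s$ whose dimension has order $n^{dj}$. Its non-zero elements satisfy
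$$-v\ge\big((1-\varepsilon)\tau''-\varepsilon c_v/C\big)s-O(1).$$
For small fixed $\varepsilon$ and large $j$ this subspace meets $\Theta_j$ only in $0$, contradicting (3).

Let $w(v)=\max(0,-v(x_1),\dots,-v(x_d))$. By (2) we have $C^{-1}w\le\tau\le C^{d-1}w$. So (4) gives $w(f^k_*v)\ge C^{-d}n^kw(v)\ge3w(v)$ for a large $k$ independent of $v$. On a smooth compactification where $x$ and $f^k(x)$ are morphisms to $\mathbb P^d$, the pole divisor of $f^k$ is therefore at least three times that of $x$. Hence $(1+|x|)^3/(1+|f^k(x)|)$ is bounded. ∎

For a finite map $h$ and a prime divisor $D$, let $e_h(D)$ be the ramification index of $h$ along $D$. If $e_h(D)>1$, then $h(D)$ is called a branch divisor of $h$. We use orbifolds as in [10].

**Definition 4.** An *orbifold* is a function $\nu$ from the prime divisors of $\mathbb C^d$ to $\{1,2,\dots,\infty\}$ which equals $1$ with finitely many exceptions. A finite polynomial map $h$ is a *covering* of $\nu$ if
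$$\nu(h(D))=e_h(D)\,\nu(D)\qquad\text{for all }D.$$

Compositions of coverings are coverings. For an expanding map $f$ put
$$\nu_f(D)=\sup\{e_{f^k}(D') : k\ge0,\ f^k(D')=D\}.$$
The next proof adapts the use of irreducible fibre products in one variable, cf. [22, 25].

**Proposition 3.** *Let $f,g$ be commuting expanding maps with $\mathbb C(f,g)=\mathbb C(x)$. Then $\nu_f=\nu_g$, this function is an orbifold, and $f,g$ are coverings of it.*

The condition on the fields holds if the sizes are coprime, because $[\mathbb C(x):\mathbb C(f,g)]$ divides both.

*Proof.* The hypothesis says that $f$ is injective on general fibres of $g$. Since $f$ maps fibres of $g$ to fibres of $g$, the same holds for $f^k$. Exchanging roles, we see that $(g^l,f^k)$ is generically injective for all $k,l$.

The fibre product $\{(y,z):f^k(y)=g^l(z)\}$ is finite and flat over $\mathbb C^d$ of degree $\delta(f^kg^l)$. By counting points in general fibres, the finite map $(g^l,f^k)$ is onto this fibre product. So if prime divisors satisfy $f^k(D_1)=g^l(D_2)$, there is a prime divisor $D$ with $g^l(D)=D_1$ and $f^k(D)=D_2$. From $e_{g^l}(D)e_{f^k}(D_1)=e_{f^k}(D)e_{g^l}(D_2)$ we obtain
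$$e_{f^k}(D_1)\ \text{ divides }\ e_{g^l}(D_2),\quad\text{unless $D_2$ is a branch divisor of } f^k. \tag{5}$$
The same holds with $f$ and $g$ exchanged.

Fix a superlinear iterate $g^l$ with exponent $\ell$ and Jacobian divisor $J$. Let $\mathcal B_k$ be the sum of the branch divisors of $f^k$. By (5), every component of $(g^l)^*\mathcal B_k$ lies in $\mathcal B_k$ or in $J$. Hence $(g^l)^*\mathcal B_k\le\mathcal B_k+2J$, and Lemma 1 gives
$$(\ell-1)\deg\mathcal B_k\le2\deg J .$$
As $\mathcal B_k$ increases with $k$, it becomes constant. By symmetry, the branch divisors of all iterates of $f$ and of $g$ form a finite set $\mathcal B$. Outside $\mathcal B$ we have $\nu_f=\nu_g=1$.

Suppose the backward orbit of $D$ under $f$ is finite. As $f$ is surjective on prime divisors, it permutes this orbit. Some superlinear iterate then has $D$ as its only divisor above $D$, and it is ramified there by Lemma 1. Thus $\nu_f(D)=\nu_f(f(D))=\infty$.

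Suppose the backward orbit of $D$ under $g$ is infinite, and choose $D_2\notin\mathcal B$ with $g^l(D_2)=D$. By (5), $\nu_f(D)\le e_{g^l}(D_2)\le\nu_g(D)$. In particular $\nu_f(D)$ is finite, so the backward orbit under $f$ is infinite too. By symmetry,
$$\nu_f(D)=\nu_g(D)=e_{f^k}(D_1)\qquad\text{whenever }f^k(D_1)=D,\ D_1\notin\mathcal B. \tag{6}$$
So both backward orbits are finite or both are infinite, and $\nu_f=\nu_g$. In the infinite case, (6) applied to $D$ and to $f(D)$ with the same $D_1$ gives $\nu_f(f(D))=e_f(D)\nu_f(D)$. The same argument applies to $g$. ∎

## 4 The orbifold group

Fix an orbifold $\nu$. Let $\Delta$ be the union of the divisors with $\nu>1$, let $E$ be the union of those with $\nu=\infty$, and put $U=\mathbb C^d\setminus\Delta$. A meridian $\gamma_D$ is any conjugate of a small loop around a general point of $D$. Let $N\subseteq\pi_1(U)$ be the normal subgroup generated by the $\gamma_D^{\nu(D)}$ with $\nu(D)<\infty$. The *orbifold group* is the finitely generated group $\Gamma=\pi_1(U)/N$.

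A covering $h$ satisfies $h(\Delta)\subseteq\Delta$ and $h^{-1}(E)=E$. It restricts to an unramified covering $U_h=h^{-1}(U)\to U$. The inclusion $U_h\subseteq U$ induces a surjection $\iota\colon\pi_1(U_h)\to\Gamma$.

**Lemma 2.** *One has $h_*(\ker\iota)=N$. Hence $h$ induces an injective endomorphism $\varphi_h$ of $\Gamma$, defined up to conjugation, whose image has index $\delta(h)$.*

*Proof.* The kernel of $\iota$ is generated by the loops $\gamma_{D'}^{\nu(D')}$, where $D'$ runs through the components of $h^{-1}(\Delta)$ with $\nu(D')<\infty$. By Definition 4, these are exactly the lifts of the generators $\gamma_D^{\nu(D)}$ of $N$. ∎

For an expanding map of a compact manifold, the fundamental group has polynomial growth because all lifts of a loop are short [12]. Here we have neither compactness nor control over the singularities of $\Delta$. It turns out to be enough that most lifts are short and stay away from $\Delta$. The first step below is an area estimate in the manner of [3], and the last is the link between isoperimetry and growth, cf. [5].

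**Proposition 4.** *If $\nu$ has an expanding covering, then $\Gamma$ has a nilpotent subgroup of finite index.*

*Proof.* Passing to an iterate, take a superlinear covering $f$ of size $\delta$ and exponent $\ell\ge4\deg\Delta$. Choose $x_0\in U$ and a finite set of closed polygons, stable under reversal, which generates $\pi_1(U,x_0)$. Let $K$ be a closed ball with $f^{-1}(K)\subseteq K$ which contains the polygons in its interior. For large $k$ put
$$\varepsilon=\ell^{-k/4},\qquad \rho=\varepsilon^{1/(4d)} .$$
We say that *most* points of $f^{-k}(x_0)$ have a property if the proportion of exceptions decays exponentially in $k$.

*Step 1. For most $y\in f^{-k}(x_0)$, all lifts of the polygons starting at $y$ have length at most $\varepsilon$.*

The function
$$x\longmapsto\delta^{-k}\sum_{f^k(y)=x}\log(1+|y|^2)$$
is non-negative, plurisubharmonic and at most $2\ell^{-k}\log^+|x|+C_k$. Its Riesz mass on any complex line is therefore at most $2\ell^{-k}$.

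An edge of a polygon has a simply connected neighbourhood $O\subseteq K\cap U$ in the complex line containing it. On $O$ the map $f^k$ has $\delta^k$ holomorphic inverse branches $y_i$, with values in $K$. Since
$$\partial\bar\partial\log(1+|y_i|^2)\ge|y_i'|^2/(1+|y_i|^2)^2,$$
the mean of $\int_O|y_i'|^2$ over $i$ is $O(\ell^{-k})$. By the mean value inequality the same holds for the squared lengths of the lifted edges. Markov's inequality gives the claim.

*Step 2. Most $y\in f^{-k}(x_0)$ have distance greater than $\rho$ from $\Delta$.*

Choose irreducible equations $q_D$ of the components of $\Delta$ with $|q_D|\le1$ on $K$. Put $\psi=1-\sum_D\log|q_D|$, so that $\psi\ge1$ on $K$. The product of $q_D$ over $f^{-1}(x)$ is a constant times $q_{f(D)}(x)^m$, and $m\le\delta\deg D/\ell$ by Lemma 1. Hence for some $b>0$
$$\frac1\delta\sum_{f(y)=x}\psi(y)\le\frac14\psi(x)+b\qquad(x\in K\cap U). \tag{7}$$

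Let $z_0=x_0$, and choose $z_{j+1}$ uniformly at random in $f^{-1}(z_j)$. Then $z_k$ is uniform in $f^{-k}(x_0)$. By (7) the expectations of $\psi(z_j)$ are bounded. Moreover the conditional expectation of $\psi(z_{j+1})$ is at most $\psi(z_j)/2$ whenever $\psi(z_j)>4b$. So the probability that $\psi(z_j)>4b$ for all $k-m\le j\le k$ is $O(2^{-m})$.

On the other hand $f(\Delta)\subseteq\Delta$, and $f$ is Lipschitz near $K$. If $z_k$ is within $\rho$ of $\Delta$, then $z_{k-i}=f^i(z_k)$ stays in the set $\{\psi>4b\}$ for all $i\le ck$, where $c>0$ is independent of $k$. This proves the claim.

*Step 3. There is a point $z\in K$ such that all segments $[z,y]$ with $y\in f^{-k}(x_0)$ lie in $U$, and most of them have distance greater than $\varepsilon$ from $\Delta$.*

The first condition holds for almost every $z$, since $\Delta$ has real codimension two. Choose $z$ uniformly in $K$, and fix $y$ at distance greater than $\rho$ from $\Delta$. For a small constant $c$, the points $y+s(z-y)$ with $0\le s\le c\rho$ have distance at least $\rho/2>\varepsilon$ from $\Delta$.

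For fixed $s\in[c\rho,1]$, the point $y+s(z-y)$ is uniform in a ball inside $K$ whose volume is at least a constant times $\rho^{2d}$. The $2\varepsilon$-neighbourhood of $\Delta$ in $K$ has volume $O(\varepsilon^2)$. It suffices to test $O(1/\varepsilon)$ equally spaced values of $s$. So the segment comes within $\varepsilon$ of $\Delta$ with probability $O(\varepsilon\rho^{-2d})=O(\varepsilon^{1/2})$. Averaging over $y$ and using Step 2 gives the point $z$.

*Step 4. The group $\Gamma$ has polynomial growth.*

Let $\tilde U\to U$ be the covering belonging to $N$, and let $\tilde U_k$ be its part above $f^{-k}(U)$. By Lemma 2, the composite
$$\tilde U_k\longrightarrow f^{-k}(U)\xrightarrow{\ f^k\ }U$$
is again the covering belonging to $N$. So $\Gamma$ acts simply transitively, by path lifting, on its fibre over $x_0$.

Lift all segments $[z,y]$ to $\tilde U$, starting at one fixed point above $z$. Their end points $\tilde y$ form a subset $\Sigma$ of this fibre with $\delta^k$ elements. By Steps 1 and 3, for most $y$ the convex hull of $z$ and the $\varepsilon$-ball around $y$ lies in $U$ and contains the lifts of all polygons starting at $y$. If such a lift ends at $y'$, the corresponding generator therefore moves $\tilde y$ to $\tilde y'$.

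Thus there are $C_0$ and $\theta<1$, independent of $k$, such that each generator moves at most $C_0\theta^k|\Sigma|$ points out of $\Sigma$. Every element of word length less than $\theta^{-k}/C_0$ then takes some point of $\Sigma$ to a point of $\Sigma$. There are at most $|\Sigma|^2=\delta^{2k}$ such elements. So $\Gamma$ has polynomial growth, and by Gromov's theorem [12] it has a nilpotent subgroup of finite index. ∎

## 5 Torus bundles and commuting pairs

By a *torus bundle* we mean a principal bundle $B\to A$ over an abelian variety whose structure group is an algebraic torus $\mathbb T$. Either of $A$ and $\mathbb T$ may be trivial. Equivalently, $B$ is a fibre product of line bundles with their zero sections removed. We write $M$ for the character lattice of $\mathbb T$ and recall three facts.

- The space $B$ is aspherical. Its fundamental group is a central extension of lattices, hence torsion-free nilpotent.
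- A morphism of torus bundles covers an affine map of the bases and is equivariant for a homomorphism of the tori. This is because tori map to points in abelian varieties, and units on tori are multiples of characters. An endomorphism which is injective on $H^1(A,\mathbb Z)$ and on $M$ is finite étale. Its degree is the product of the absolute values of the two determinants.
- A connected finite étale cover of $B$ is a torus bundle. Indeed, a finite cover of $\mathbb T$ acts freely on it, and the quotient is an étale cover of $A$.

We need a variant of the Albanese map.

**Lemma 3.** *Let $V$ be a smooth connected quasi-projective variety. There is a morphism $\beta\colon V\to B$ to a torus bundle through which every morphism from $V$ to a torus bundle factors uniquely. It is surjective on fundamental groups. If $\beta$ is dominant and $\pi_1(V)$ is torsion-free nilpotent, then it is bijective on fundamental groups.*

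*Proof.* Let $\bar V$ be a smooth projective compactification with normal crossing boundary, and let $a\colon\bar V\to A$ be its Albanese map. Let $M$ be the group of isomorphism classes of pairs $(\mathcal L,s)$, where $\mathcal L$ is a line bundle on $A$ and $s$ is a nowhere vanishing section of $a^*\mathcal L$ on $V$. Since $\operatorname{Pic}^0(A)=\operatorname{Pic}^0(\bar V)$, a pair is determined by $c_1(\mathcal L)$ and the boundary divisor of $s$. So $M$ is a lattice. A basis $(\mathcal L_i,s_i)$ defines a torus bundle $B$ and a morphism $\beta=(s_i)$.

A morphism from $V$ to a torus bundle is given by an affine map on $A$ and finitely many such pairs, so it factors through $\beta$. Two factorizations differ by units on $B$ which equal $1$ on $\beta(V)$. A unit on $B$ is a trivialization of the line bundle of some element of $M$. If it equals $1$ on $\beta(V)$, that element is zero and the unit is constant. This proves uniqueness.

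A proper subgroup of a finitely generated nilpotent group lies in a proper subgroup of finite index. If $\beta_*$ were not onto, $\beta$ would lift to a non-trivial connected finite cover of $B$. By universality that cover would have a section, which is impossible.

In particular $\beta^*$ is injective on $H^1(\,\cdot\,,\mathbb Q)$. It is also surjective, because the quasi-Albanese map [14] induces an isomorphism on $H^1(\,\cdot\,,\mathbb Q)$ and factors through $\beta$.

Now let $\beta$ be dominant, and let $\mathcal K$ be the kernel of $H^2(B,\mathbb Q)\to H^2(V,\mathbb Q)$. By [7] it is a mixed Hodge structure of weights at least $2$, and the part $F^2H^2$ of the Hodge filtration of a smooth variety is its space of logarithmic $2$-forms. Such forms pull back injectively, so $F^2\mathcal K=0$. Hence $\mathcal K$ is pure of type $(1,1)$.

The weight two part of $H^2(B,\mathbb Q)$ is the image of $H^2(A,\mathbb Q)$, as one sees by compactifying the fibres to products of projective lines. By semi-simplicity and the Lefschetz $(1,1)$-theorem, a non-zero multiple of any element of $\mathcal K$ comes from some $c_1(\mathcal L)$ on $A$. The class $a^*c_1(\mathcal L)$ vanishes on $V$, so it is a rational combination of boundary divisors. After taking a power and twisting by $\operatorname{Pic}^0(A)$, the bundle $a^*\mathcal L$ is trivial on $V$. Then $\mathcal L$ occurs in $M$ and becomes trivial on $B$. Thus $\mathcal K=0$.

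Since $B$ is aspherical, $\pi_1(V)\to\pi_1(B)$ is bijective on $H_1(\,\cdot\,,\mathbb Q)$ and surjective on $H_2(\,\cdot\,,\mathbb Q)$. By Stallings' theorem [27, Thm. 7.3], such a homomorphism is rationally bijective on all successive quotients of the lower central series. If $\pi_1(V)$ is nilpotent, both groups have the same Hirsch length. The kernel is then finite, and it is trivial if $\pi_1(V)$ is torsion-free. ∎

**Proposition 5.** *Let $\nu$ have an expanding covering. Then there are a normal affine variety $Y$ and a finite Galois morphism $\pi\colon Y\to\mathbb C^d\setminus E$ such that the smooth locus $V$ of $Y$ is a torus bundle. Every covering $h$ of $\nu$ lifts to a finite étale endomorphism $H$ of $V$ with $\pi\circ H=h\circ\pi$.*

*Proof. Step 1. The cover.* By Proposition 4, $\Gamma$ has a torsion-free nilpotent normal subgroup of some finite index $m$. Let $\Gamma_0$ be the intersection of the kernels of all homomorphisms from $\Gamma$ to groups of order at most $m$. It is torsion-free nilpotent, has finite index, and is preserved by all endomorphisms of $\Gamma$. Let $Y$ be the normalization of $\mathbb C^d\setminus E$ in the corresponding cover of $U$.

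The group $\pi_1(V)$ arises from the fundamental group of that cover by killing the meridians of the divisors above $\Delta$. These are the powers $\gamma_D^j$, where $\nu(D)<\infty$ and $j$ is the order of $\gamma_D$ in $\Gamma/\Gamma_0$. They lie in $N$ because $\Gamma_0$ is torsion-free, and they generate $N$ because $j$ divides $\nu(D)$. Hence $\pi_1(V)=\Gamma_0$.

*Step 2. The lifts.* Since $\varphi_h(\Gamma_0)\subseteq\Gamma_0$, a covering $h$ lifts over $U_h$. By normality the lift extends to a finite morphism $H\colon Y\to Y$ of degree $\delta(h)$. The complement of $V\cap H^{-1}(V)$ in $V$ has codimension at least two. So $H$ induces an endomorphism of $\pi_1(V)$, whose image has index $\delta(h)$ by Lemma 2. The map $H^{-1}(V)\to V$ therefore factors through an étale cover of the same degree. By normality it is itself étale, and $H^{-1}(V)\subseteq V$.

Conversely let $y\in V$. Choose a connected neighbourhood $O$ of $H(y)$ so small that the component $O'$ of $H^{-1}(O)$ through $y$ lies in a ball in $V$. Loops in $O'\cap H^{-1}(V)$ are trivial in $\pi_1(H^{-1}(V))=\pi_1(V)$. Their images form a subgroup of finite index in $\pi_1(O\cap V)$. So the image of $\pi_1(O\cap V)$ in $\Gamma_0$ is finite, hence trivial. The covering $H$ is then trivial over $O\cap V$. Thus $O'\to O$ has degree one and is an isomorphism, so $H(y)\in V$. We conclude that $H\colon V\to V$ is finite étale.

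*Step 3. Expansion on the universal bundle.* Let $F$ lift a superlinear covering $f$ of exponent $\ell$. Define the degree of a cycle on $V$ as that of its push-forward under $\pi$. Then Lemma 1 holds for $F$ as well. A general level set of a non-constant function in $(F^k)^*\mathbb C(V)$ thus has degree at least $\ell^k$. Therefore
$$\bigcap_k(F^k)^*\mathbb C(V)=\mathbb C. \tag{8}$$

Let $\beta\colon V\to B$ be as in Lemma 3. There is an endomorphism $F_B$ with $F_B\circ\beta=\beta\circ F$, covering an affine map $F_A$ of $A$. On $\pi_1(B)$ it has image of finite index, so it is injective there. Hence $F_B$ is finite étale. We claim that no eigenvalue of $F_B$ on $H^1(A,\mathbb Z)$ or on $M$ is an algebraic unit.

A unit eigenvalue on $H^1(A,\mathbb Z)$ would give a non-zero quotient of $A$ on which $F_A$ is an automorphism. The image of $V$ in that quotient has positive dimension, and its function field contradicts (8).

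Let $M_1\subseteq M$ be the sublattice belonging to the unit eigenvalues, so that $F^*M_1=M_1$. The eigenvalues on $H^2(A,\mathbb Z)$ are products of non-units, so $c_1$ vanishes on $M_1$. The characteristic polynomial $\chi$ of $F_A$ on $H^1(A,\mathbb Z)$ annihilates $\operatorname{Pic}^0(A)$. Thus $\chi(F^*)M_1$ consists of classes of units on $V$. It has finite index in $M_1$, and $F^*$ maps it onto itself. By (8) it is zero, which proves the claim.

It follows that the kernels of the iterates of the induced isogenies are Zariski dense in $\mathbb T$ and in $A$. Otherwise the isogeny would induce an automorphism of a non-trivial quotient. A closed set $Z$ with $F_B^{-1}(Z)=Z$ is invariant under the kernels in $\mathbb T$, so it is the preimage of a closed subset of $A$. That subset is invariant under the kernels in $A$. By noetherianity and surjectivity, $F_B^{-1}(Z)\subseteq Z$ already implies equality. Hence
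$$Z\subseteq B\text{ Zariski closed},\quad F_B^{-1}(Z)\subseteq Z\quad\Longrightarrow\quad Z=\emptyset\text{ or }Z=B. \tag{9}$$

*Step 4. The map $\beta$ is an isomorphism.* Let $V'=\{(y,b):\beta(y)=F_B(b)\}$. It is a connected étale cover of $V$, because $\beta_*$ is onto. So the morphism of covers $(F,\beta)\colon V\to V'$ is surjective. This gives $F_B^{-1}(\beta(V))\subseteq\beta(V)$. As $F_B$ is open, the same holds for the closure of $\beta(V)$, and $\beta$ is dominant by (9).

By Lemma 3, $\beta_*$ is bijective. Hence $F$ and $F_B$ have the same degree, and $V\to V'$ is an isomorphism. So $F$ maps $\beta^{-1}(b)$ isomorphically onto $\beta^{-1}(F_B(b))$. For general $b$ these two fibres have the same degree. By the last inequality of Lemma 1 they have dimension zero.

The largest open subset of $B$ over which $\beta$ is finite étale is therefore non-empty. It equals its preimage under $F_B$, since $\beta$ is its own base change along $F_B$. By (9) it is all of $B$. A connected étale cover which is surjective on fundamental groups is an isomorphism. ∎

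Propositions 3 and 5 together give the following result.

**Theorem 2 (Commuting pairs).** *Let $f,g$ be commuting expanding polynomial maps of $\mathbb C^d$. Assume that their sizes are coprime or, more generally, that $\mathbb C(f,g)=\mathbb C(x)$. Then there are a possibly empty hypersurface $E$ with $f^{-1}(E)=g^{-1}(E)=E$ and a normal finite Galois cover of $\mathbb C^d\setminus E$, possibly ramified, whose smooth locus is a torus bundle over an abelian variety. Both maps lift to finite étale endomorphisms of this bundle.*

*Remark 1.* The abelian variety does occur. Suitably scaled homogeneous lifts to $\mathbb C^2$ of the Lattès maps for doubling and tripling commute [10, Ex. 1.5], and they come from a $\mathbb C^*$-bundle over an elliptic curve. For polarized maps, conclusions close to Theorem 2 follow from [10, 15, 19], where multiplicative independence of the degrees suffices. Theorem 2 uses the stronger independence condition above, but it needs no polarization and allows different growth rates in different directions.

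## 6 From torus bundles to weight lattices

We now use the whole family. The presence of a map for every prime excludes the abelian variety. The root system then appears because the quotient is an affine space.

*Proof of Theorem 1.* By Proposition 2, every $P_n$ with $n>1$ is expanding. Proposition 3, applied to pairs of distinct primes, gives one orbifold of which all $P_n$ are coverings. Proposition 5 gives a torus bundle $B\to A$, a finite Galois group $G$ acting on it, and lifts $H_n$ of $P_n$. Two lifts of the same map differ by an element of $G$, so
$$H_mH_n\in GH_{mn},\qquad H_nG\subseteq GH_n. \tag{10}$$

*Step 1. The eigenvalues.* Recall that the first dynamical degree of a rational map $f$ is $\lim_k(\deg f^k)^{1/k}$. By [9, Thm. 1.1] it is unchanged by generically finite semiconjugacies. For a map preserving a fibration, it is the maximum of the corresponding growth rates on the base and along the fibres.

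Let $\rho_A$ and $\rho_M$ be the spectral radii of $H_n$ on $H^1(A,\mathbb Z)$ and on $M$. The two growth rates are $\rho_A^2$ and $\rho_M$, and both are at most $n$ by iii.). Therefore
$$n^d=\delta(P_n)\le\rho_A^{2\dim A}\,\rho_M^{\dim\mathbb T}\le n^d .$$
So all eigenvalues on $H^1(A,\mathbb Z)$ have modulus $\sqrt n$, and all eigenvalues on $M$ have modulus $n$.

*Step 2. The abelian variety is trivial.* Let $\mathcal G\subseteq GL(H^1(A,\mathbb Q))$ be generated by the actions of $G$ and of all $H_n$. By (10) it is abelian modulo a finite normal subgroup, so its conjugacy classes are finite. Finitely many of its elements span its linear hull, so its centre has finite index. The centre together with any one coset representative generates a finite-dimensional commutative $\mathbb Q$-algebra. Hence all eigenvalues of all elements of $\mathcal G$ lie in one Galois number field $\mathbb K\subset\mathbb C$.

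By Chebotarev's theorem there is a prime $p$, unramified in $\mathbb K$, below a prime ideal $\mathfrak p$ which is fixed by complex conjugation. If $A\ne0$, an eigenvalue $\zeta$ of $H_p$ satisfies $\zeta\bar\zeta=p$. This gives $2\operatorname{ord}_{\mathfrak p}\zeta=1$, which is absurd. So $B=\mathbb T$. As $Y$ is normal and affine, and $Y\setminus\mathbb T$ has codimension at least two, $Y=\mathbb T$.

*Step 3. A cone and a reflection group.* By (10) the $H_n$ descend to the quotient of $\mathbb T$ by the translations in $G$. Passing to this quotient, we may assume that $G$ is isomorphic to its group $W\subseteq GL(M)$ of linear parts. Let $L_n$ be the action of $H_n$ on $M$. It normalizes $W$.

Let $R\subseteq\mathbb C[M]$ be the integral closure of $\Pi$ in $\mathbb C(\mathbb T)$, so that $R^G=\Pi$. Since $P_n$ is finite, $R$ is also the integral closure of $H_n^*R$. It is thus stable under the translations which leave $H_n$ unchanged. For $n=2^k$ these form an increasing sequence of groups, whose union is Zariski dense by Step 1. So $R$ is spanned by characters. Being normal and finitely generated, it has the form $R=\mathbb C[\sigma\cap M]$ for a rational polyhedral cone $\sigma$ of dimension $d$. This cone satisfies $W\sigma=\sigma$ and $L_n\sigma=\sigma$.

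The group $G$ is generated by elements which fix a divisor of $\operatorname{Spec}R$ pointwise. Indeed, the quotient by the subgroup they generate is étale over $\mathbb C^d$ by purity of the branch locus, and $\mathbb C^d$ is simply connected. If the fixed divisor lies outside $\mathbb T$, the linear part fixes a facet of $\sigma$ pointwise, preserves $\sigma$ and has finite order, so it is trivial. If the divisor meets $\mathbb T$, a non-trivial linear part is a reflection. Hence $W$ is a reflection group.

Write each reflection as $\lambda\mapsto\lambda-\langle\lambda,\alpha^\vee\rangle\alpha$ with $\alpha^\vee$ primitive in the dual lattice. Then $\alpha\in M$, and the vectors $\pm\alpha$ form a reduced crystallographic root system. Choose simple roots $\alpha_1,\dots,\alpha_r$, and let $\sigma_+$ be the dominant part of $\sigma$. This cone contains no line. Otherwise it would contain $\pm\lambda$ for a non-zero $W$-fixed $\lambda\in M$, and the product of the $G$-translates of $t^\lambda$ would be a non-constant unit of $\Pi$.

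*Step 4. Normalization of the lifts.* The group $W$ acts simply transitively on the chambers. So there is exactly one lift $H_n$ for which $L_n$ preserves the dominant chamber. With this choice $H_{mn}=H_mH_n$. Each $L_n$ permutes the extreme rays of $\sigma_+$. By Step 1 there is thus an integer $\kappa\ge1$ with
$$L_{n^\kappa}=L_n^\kappa=n^\kappa\cdot\mathrm{id}\qquad\text{for all }n. \tag{11}$$
Comparing linear parts in (10) shows that $H_{n^\kappa}$ commutes with $G$.

Put $n_0=2^\kappa$ and $n_1=(n_0-1)^\kappa$. The fixed points of $H_{n_0}$ form a coset of the $(n_0-1)$-torsion of $\mathbb T$. This coset is mapped into itself by $G$ and by all $H_n$. On it, $H_{n_1}$ takes a constant value $t_0$. As $H_{n_1}$ commutes with $G$ and with all $H_n$, they all fix $t_0$. We take $t_0$ as the identity of $\mathbb T$. Then $G=W$ acts linearly, and $H_n^*t^\lambda=t^{L_n\lambda}$.

*Step 5. The framed Cartan matrix.* Crowley, Gong and Simpson [6], extending work of Lorenz [18], proved the following. If a finite reflection group preserves a lattice and a saturated affine semigroup in it, then the invariants of the semigroup algebra are isomorphic to the algebra of the dominant part. Hence
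$$\Pi=\mathbb C[\sigma\cap M]^W\cong\mathbb C[\sigma_+\cap M].$$
The right side is thus smooth, and $\sigma_+$ contains no line. So $\sigma_+$ is spanned by a basis $\omega_1,\dots,\omega_d$ of $M$.

By averaging, $\sigma$ has a $W$-fixed interior point. Therefore each wall of the dominant chamber contains a facet of $\sigma_+$. Since the coroots are primitive, we can number the basis so that $\langle\lambda,\alpha_i^\vee\rangle=\lambda_i$ for $i\le r$. The other facets of $\sigma_+$ lie in facets of $\sigma$, so $\lambda_j\ge0$ on $\sigma$ for $j>r$. Applied to $s_i(\omega_i)=\omega_i-\alpha_i\in\sigma$, this shows that the last $d-r$ coordinates of $\alpha_i$ are non-positive. Thus the $\alpha_i$ are the rows of a framed Cartan matrix.

By Sect. 2 the $m_{\omega_j}$ generate $\Pi$ freely, so they define a polynomial automorphism $\Phi$. The matrices $u(n)=L_n/n$ commute, preserve the orthant and satisfy $u(n)^\kappa=1$ by (11). The group they generate therefore acts faithfully on the $d$ rays, and $u$ is a twist. Finally $H_n^*m_{\omega_j}=m_{L_n\omega_j}$, which says that $\Phi\circ P_n=Q_n^u\circ\Phi$.

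*Step 6. Uniqueness.* Let $n\ge3$ be a $d!$-th power. The extension $\mathbb C(\mathbb T)/\mathbb C(Q_n)$ is Galois with group $\mathbb T[n]\rtimes W$, where $\mathbb T[n]$ is the $n$-torsion. By Minkowski's lemma $W$ acts faithfully on $\mathbb T[n]$. So $\mathbb C(\mathbb T)$ is the Galois closure of $\mathbb C(x)/\mathbb C(Q_n)$, and the family determines $R$ and $W$.

The divisors with finite backward orbit under $Q_n$ are the hyperplanes $x_j=0$ with $j>r$. Removing their preimages from $\operatorname{Spec}R$ recovers $\mathbb T$. So the family determines $(M,\sigma,W)$ up to isomorphism, and hence the matrix up to renumbering. ∎

The question in [26] is phrased in terms of affine-linear changes of variables. These suffice when the degrees are exactly those of the theorem of Block and Thielman.

**Corollary 1.** *Up to affine-linear conjugation, the decomposition families with $\deg P_n=n$ for all $n$ are exactly the families $Q_n^u$ for which all row sums $\sum_ja_{ij}$ are non-negative and all $u(n)$ are permutation matrices.*

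*Proof.* For these families one can take $\eta(\lambda)=\sum_j\lambda_j$ in Proposition 1. This gives $\deg Q_n^u\le n$, and equality follows from Bézout's inequality.

Conversely let $\deg P_n=n$. Since $\delta(P_n)=n^d$, the map extends to an endomorphism of $\mathbb P^d$ under which the hyperplane at infinity is its own full preimage. So $-\deg$ is the only valuation $v$ of $\mathbb C(x)$ with $v(p\circ P_n)=-n\deg p$ for all $p$. Its extensions to $\mathbb C(\mathbb T)$ form one $W$-orbit $\mathcal V$. If $u(n)=1$, the translations by $\mathbb T[n]$ fix all $p\circ P_n$, so they permute $\mathcal V$.

For each $s$, the space of elements of $\mathbb C[M]$ with $-v\le s$ for all $v\in\mathcal V$ is therefore spanned by characters. Thus the degree of $\sum c_\lambda m_\lambda$ in the original variables is the maximum, over $c_\lambda\ne0$, of
$$\eta(\lambda)=\max_{v\in\mathcal V}\big(-v(t^\lambda)\big).$$
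This is a maximum over the $W$-orbit of a linear form. On dominant weights it agrees with the member of that orbit which is non-negative on the simple roots.

The $\eta(\omega_j)$ are positive integers, and the polynomials of degree at most one form a space of dimension $d+1$. Hence all $\eta(\omega_j)=1$. So $\Phi$ is affine-linear and the row sums are non-negative. Finally $\eta(L_n\omega_j)=n$ shows that $u(n)$ is a permutation matrix. ∎

## 7 FFT for decomposition families

For Chebyshev polynomials it is a standard device to compute the transform by an FFT on the torus, see e.g. [20]. By Theorem 1 this device applies to every decomposition family. The proof also provides a transversal of $\mathbb C[P_n]$ in $\Pi$, which is the input for the induction approach of [26].

**Theorem 3 (FFT algorithms).** *Let $(P_n)$ be a decomposition family with Weyl group $W$. For each $n\ge2$ there is a basis of $\Pi$ as a $\mathbb C[P_n]$-module such that, for general $\xi$, the Fourier matrix of $\Pi/\langle P_n-\xi\rangle$ in this basis is, up to the order of its rows,*
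$$(\mathsf{DFT}_{n_1}\otimes\dots\otimes\mathsf{DFT}_{n_d})\cdot S .$$
*Here $n_1\cdots n_d=n^d$, and $S$ has at most $|W|$ non-zero entries in each column. For a fixed family and precomputed $S$, the transform costs $O(n^d\log n)$ arithmetic operations.*

*Proof.* We may assume $P_n=Q_n^u$. As $L_n$ is monomial, $L_n\mathbb Z^d=\bigoplus_jn_j\mathbb Z\omega_j$ with positive integers $n_j$. Every element of $\mathbb N^d$ is uniquely of the form $\lambda+L_n\mu$ with $0\le\lambda_j<n_j$ and $\mu\in\mathbb N^d$. By (1), the product $T_\lambda\cdot(T_\mu\circ P_n)$ equals $T_{\lambda+L_n\mu}$ plus lower terms. So the $T_\lambda$ with $0\le\lambda_j<n_j$ form a basis of $\Pi$ over $\mathbb C[P_n]$.

A general fibre of $P_n$ is the bijective image of a fibre of $H_n$. The latter consists of the points $t\zeta$, where $t\in\mathbb T$ is fixed and $\zeta_j^{n_j}=1$. The value of $T_\lambda$ at the image of $t\zeta$ is
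$$\sum_{\mu\in W\lambda}t^\mu\zeta^\mu=\sum_{k\in\mathbb Z^d/L_n\mathbb Z^d}\zeta^kS_{k,\lambda},\qquad S_{k,\lambda}=\sum_{\mu\in W\lambda,\ \mu\equiv k}t^\mu .$$
This is the factorization. A $\mathsf{DFT}$ of any length $m$ costs $O(m\log m)$ operations [2]. ∎

*Example 1.* For $d=2$, the case $r=0$ gives the monomials. The case $r=2$ gives the Chebyshev maps of types $A_1\times A_1$, $A_2$, $C_2$ and $G_2$. For $r=1$ the matrix is $(2\ \ {-b})$ with $b\in\mathbb N$. Then $x_1=t_1+t_2^b/t_1$ and $x_2=t_2$, so
$$Q_2=(x_1^2-2x_2^b,\ x_2^2),\qquad Q_3=(x_1^3-3x_1x_2^b,\ x_2^3).$$
The first component is the Dickson polynomial with parameter $x_2^b$. Up to twists and conjugation this is the complete list in two variables, and its members are pairwise non-conjugate. By Corollary 1, exactly $G_2$ and the cases $b\ge3$ cannot be realized with $\deg P_n=n$.

*Example 2.* For $d=3$ the framed Cartan matrices of type $A_2$ are
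$$\begin{bmatrix}2&-1&-b\\-1&2&-c\end{bmatrix},\qquad b,c\in\mathbb N,$$
with
$$Q_2=(x_1^2-2x_2x_3^b,\ \ x_2^2-2x_1x_3^c,\ \ x_3^2).$$
On the invariant plane $x_3=1$ one recovers the hexagonal case of [24, 26]. The family splits into a Chebyshev family and a monomial family only if $b=c=0$.

*Example 3.* Twists cannot be left out. Put $P_2=(x_2,x_1^4)$ and $P_p=(x_1^p,x_2^p)$ for odd primes $p$. This generates a decomposition family with $r=0$ and a twist of order two. It is not conjugate to the monomial family, because $P_2$ exchanges the two divisors with finite backward orbit.

## References

1. Block, H.D., Thielman, H.P.: Commutative polynomials. Quart. J. Math. Oxford (2) **2**, 241–243 (1951)
2. Bluestein, L.I.: A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoust. **18**, 451–455 (1970)
3. Briend, J.-Y., Duval, J.: Deux caractérisations de la mesure d'équilibre d'un endomorphisme de $P^k(\mathbb C)$. Publ. Math. IHÉS **93**, 145–159 (2001)
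4. Cooley, J.W., Tukey, J.W.: An algorithm for the machine calculation of complex Fourier series. Math. Comp. **19**, 297–301 (1965)
5. Coulhon, T., Saloff-Coste, L.: Isopérimétrie pour les groupes et les variétés. Rev. Mat. Iberoam. **9**, 293–314 (1993)
6. Crowley, C., Gong, T., Simpson, C.: Toric varieties modulo reflections. arXiv:2410.14653
7. Deligne, P.: Théorie de Hodge II. Publ. Math. IHÉS **40**, 5–57 (1971)
8. Dinh, T.-C.: Sur les endomorphismes polynomiaux permutables de $\mathbb C^2$. Ann. Inst. Fourier **51**, 431–459 (2001)
9. Dinh, T.-C., Nguyên, V.-A.: Comparison of dynamical degrees for semi-conjugate meromorphic maps. Comment. Math. Helv. **86**, 817–840 (2011)
10. Dinh, T.-C., Sibony, N.: Sur les endomorphismes holomorphes permutables de $\mathbb P^k$. Math. Ann. **324**, 33–70 (2002)
11. Favre, C., Jonsson, M.: Dynamical compactifications of $\mathbb C^2$. Ann. of Math. **173**, 211–249 (2011)
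12. Gromov, M.: Groups of polynomial growth and expanding maps. Publ. Math. IHÉS **53**, 53–78 (1981)
13. Hoffman, M.E., Withers, W.D.: Generalized Chebyshev polynomials associated with affine Weyl groups. Trans. Amer. Math. Soc. **308**, 91–104 (1988)
14. Iitaka, S.: Logarithmic forms of algebraic varieties. J. Fac. Sci. Univ. Tokyo Sect. IA **23**, 525–544 (1976)
15. Ji, Z., Song, J., Xie, J.: Exceptional maps and abelian points in backward orbits. arXiv:2609.24701
16. Kaufmann, L.: Commuting pairs of endomorphisms of $\mathbb P^2$. Ergodic Theory Dynam. Systems **38**, 1025–1047 (2018)
17. Lidl, R., Wells, C.: Chebyshev polynomials in several variables. J. Reine Angew. Math. **255**, 104–111 (1972)
18. Lorenz, M.: Multiplicative invariants and semigroup algebras. arXiv:math/9901119
19. Moraga, J., Yáñez, J.I., Yeong, W.: Polarized endomorphisms of log Calabi–Yau pairs. arXiv:2406.18092
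20. Munthe-Kaas, H.Z.: On group Fourier analysis and symmetry preserving discretizations of PDEs. J. Phys. A **39**, 5563–5584 (2006)
21. Nie, H., Zhao, S.: Commuting skew products and twisted rational maps. arXiv:2612.06103
22. Pakovich, F.: On semiconjugate rational functions. Geom. Funct. Anal. **26**, 1217–1243 (2016)
23. Püschel, M., Moura, J.M.F.: Algebraic signal processing theory: Cooley–Tukey type algorithms for DCTs and DSTs. IEEE Trans. Signal Process. **56**, 1502–1521 (2008)
24. Püschel, M., Rötteler, M.: Algebraic signal processing theory: Cooley–Tukey type algorithms on the 2-D hexagonal spatial lattice. Appl. Algebra Engrg. Comm. Comput. **19**, 259–292 (2008)
25. Ritt, J.F.: Permutable rational functions. Trans. Amer. Math. Soc. **25**, 399–448 (1923)
26. Seifert, B.: FFT and orthogonal discrete transform on weight lattices of semi-simple Lie groups. arXiv:1901.06254
27. Stallings, J.: Homology and central series of groups. J. Algebra **2**, 170–181 (1965)
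28. Veselov, A.P.: Integrable mappings and Lie algebras. Dokl. Akad. Nauk SSSR **292**, 1289–1291 (1987)
29. Veselov, A.P.: Integrable maps. Russian Math. Surveys **46**(5), 1–51 (1991)
30. Vinberg, E.B.: On reductive algebraic semigroups. Amer. Math. Soc. Transl. Ser. 2 **169**, 145–182 (1995)
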